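# Rigidity of Spectral Top-Down Partitioning of Latent Tree Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-down methods infer a latent tree by converting the distances between its terminal nodes into similarities and cutting the resulting graph according to the signs of an eigenvector. Aizenbud et al. proved that for the similarity $e^{-d}$, the Fiedler vector always cuts along an edge of the tree. Here we determine how far this guarantee extends. We prove that it holds for a continuous decreasing similarity $f(d)$ if and only if $f'(d)=-be^{-cd}$ with $b>0$ and $c\in\mathbb R$. For every other $f$ and every topology, each partition that keeps one cherry together, apart from the most unbalanced ones, is returned on an open set of edge lengths. Under mild conditions on $f$, the failure also occurs on nearly clock-like trees with nearly equal edge lengths, and on trees whose Fiedler vector is nearly two-valued. We give the corresponding classifications for the normalized Laplacian and for principal coordinates. As a consequence, the partitioning step becomes statistically inconsistent under any uncorrected variation of positive rates across sites, and when similarities are averaged over loci of a fixed length $n\ge2$.

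## 1 Introduction

In a latent tree model, data are observed at the terminal nodes of an unknown tree, and the goal is to infer its topology. In phylogenetics the tree may have many thousands of terminal nodes, which makes it attractive to divide them into groups and treat each group separately. Several methods do so by spectral partitioning [1, 11, 12]. Such a method never revisits a partition, so its output can be correct only if the first partition corresponds to an edge of the tree.

Two kinds of guarantees are available. The first restricts the tree. Under a molecular clock, any strictly decreasing function of the distances has a hierarchical block structure, and the Fiedler vector finds the split at the root [3, 9].

The second restricts the similarity. Building on [5, 14], Aizenbud et al. [1, Theorem 4.2] proved that the weights $e^{-d}$ give a correct partition for every tree. This theorem is the basis of their Spectral Top-Down Recovery (STDR) algorithm. Reshef et al. [12] extended it to matrices that satisfy a rank-one condition and a quartet condition, by showing that such matrices are again multiplicative along a tree. Griffing [6] proved an analogous guarantee for the centered distance matrix.

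These results give only sufficient conditions, and other similarities arise naturally. A user may choose a Gaussian kernel, and the choice of affinity is known to affect recursive graph cuts in simulations [8]. Even when the intended similarity is $e^{-d}$, rate variation or estimation bias replaces it with a different function of $d$. Distorted distances can mislead methods that rely on additivity [7, 15]. This does not settle the matter for the Fiedler vector, which has to find only one edge. Indeed, it tolerates whole families of distortions that destroy additivity.

**Contributions and outline.** We characterize the similarity functions for which spectral partitioning is correct on all trees, and we show how badly it can fail for the others. The classification, stated in Section 3, is as follows.

| Partitioning rule | Correct on every tree if and only if |
|---|---|
| Laplacian (as in STDR) | $f(d)=a+\frac bc e^{-cd}$ with $c\ne0$, or $f(d)=a-bd$ |
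| Normalized Laplacian | $f(d)=be^{-cd}$ with $c>0$ |
| Centered matrix | $f(d)=a-bd$ |

Here $b>0$ and $a\in\mathbb R$. In Section 4 we give three constructions for functions outside the first row.

1. On every topology with at least five terminal nodes, the partition can be prescribed almost arbitrarily. In particular, it can contradict all internal edges but one.
2. Unless $f$ has the above form for all large $d$, the partition can contradict a $1-o(1)$ fraction of the internal edges, even if all edge lengths lie in a prescribed narrow interval.
3. If $f$ is smooth and bounded below with $f'<0$, the Fiedler vector can be arbitrarily close to a two-valued vector that encodes a wrong partition.

Section 5 treats the other two rules, and Section 6 derives consequences for the Jukes–Cantor model.

## 2 Problem setup

Let $\mathcal T$ be an unrooted tree with $m\ge4$ terminal nodes and positive edge lengths. Trees are binary unless stated otherwise. We denote by $d(y,y')$ the length of the path between two nodes, and write $d_{ij}$ for terminal nodes $i,j$.

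**Definition 1 (clans and splits).** Removing an edge $e$ divides the terminal nodes into two *clans* $A_e,B_e$, and the partition $\{A_e,B_e\}$ is a *split*. The edge is *internal* if both clans have at least two elements. A *cherry* is a pair of terminal nodes with a common neighbor. A partition *contradicts* $e$ if each of its two parts meets both $A_e$ and $B_e$.

If a partition contradicts $e$, no tree has both that partition and $\{A_e,B_e\}$ as splits. Every edge contradicted by the first partition is therefore missing from the output of a top-down method.

**Definition 2 (similarity function).** A *similarity function* is a continuous, strictly decreasing $f:(0,\infty)\to\mathbb R$. It is *affine-exponential* on an interval if $f'(t)=-be^{-ct}$ there, for some $b>0$ and $c\in\mathbb R$. If no interval is named, we mean $(0,\infty)$.

Put $W_{ij}=f(d_{ij})$ for $i\neq j$ and $W_{ii}=0$. Let $D$ be the diagonal matrix of row sums of $W$, and let $L=D-W$. The setting of [1] is $f(t)=e^{-t}$.

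**Definition 3 (partitioning rules).** Each rule computes a vector $v$ and returns its *sign partition* $\{i:v_i\ge0\},\{i:v_i<0\}$.

- The *Laplacian rule* takes a *Fiedler vector*, that is, a unit minimizer of $v^TLv$ on $\mathbf 1^\perp$.
- The *normalized rule*, defined for $f>0$, takes an eigenvector for the second smallest eigenvalue of $Lv=\lambda Dv$.
- The *centered rule* takes a unit maximizer of $v^TWv$ on $\mathbf 1^\perp$.

A rule is *consistent* for $f$ if it returns a split for every tree and every admissible choice of $v$.

Adding a constant to $f$ does not change the Fiedler vectors. Monotonicity is necessary for consistency of the Laplacian rule. To see this, take two cherries with distance $x$ inside each cherry and distance $y>x$ between them. If $f(x)\le f(y)$, some Fiedler vector separates both cherries.

We call $v$ *simple* if it is unique up to scaling. A simple vector depends continuously on the distances. If it has no zero entry, its sign partition is unchanged by small changes of the edge lengths, and by resolving a non-binary node with short edges. We refer to this as *stability*. Throughout, $v(A)=\sum_{i\in A}v_i$.

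## 3 Similarity functions that yield correct partitions

**Theorem 3.1.** *Let $f$ be a similarity function.*

*(a) The Laplacian rule is consistent if and only if $f$ is affine-exponential.*

*(b) For $f>0$, the normalized rule is consistent if and only if $f(t)=be^{-ct}$ with $b,c>0$.*

*(c) The centered rule is consistent if and only if $f(t)=a-bt$ with $b>0$.*

Sufficiency in (a) for $c>0$ is the theorem of [1], and sufficiency in (b) is a mild extension of it. Sufficiency in (c) is due to [6]. To our knowledge, the case $c\le0$ of (a) and the three converses are new. We prove sufficiency here, and the converses in Sections 4.1 and 5.

A *tree form* is a quadratic form on $\mathbf 1^\perp$ of the shape $\sum_eR_e\,J(A_e)^2$, where $R_e>0$ on internal edges. The coefficients of the terminal edges are arbitrary real numbers, so adding a diagonal form to a tree form gives a tree form. The following lemma is a version of the nodal domain theorems of [5, 14]. Appendix A gives a proof that covers zero entries and multiple eigenvalues.

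**Lemma 3.2.** *The sign partition of any unit maximizer of a tree form is a split.*

The next lemma gives a closed form for the twin tree of [1, Lemma 4.4]. The formula remains valid for $c<0$, where the internal weights become negative.

**Lemma 3.3.** *Let $c\ne0$, and let $L_c$ be the Laplacian with weights $e^{-cd_{ij}}$. Its pseudo-inverse satisfies $J^TL_c^+J=\sum_eR_eJ(A_e)^2$ on $\mathbf 1^\perp$, where $R_e$ has the sign of $c$ on every internal edge.*

*Proof.* Write $J=L_cv$. For a non-terminal node $y$, define
$$\psi(y)=\sum_je^{-cd(y,j)},\qquad \phi(y)=\sum_je^{-cd(y,j)}v_j,\qquad g(y)=\phi(y)/\psi(y).$$
For terminal nodes put $g(i)=v_i$. Consider an edge $e=(y,y')$ with $y$ on the side of $A_e$, and let $\rho=e^{-cd(y,y')}$.

If $y=i$ is terminal, then $J_i=\rho\psi(y')(g(i)-g(y'))$, and we set $R_e=1/(\rho\psi(y'))$.

If $e$ is internal, let $\phi_A,\psi_A$ be the parts of $\phi(y),\psi(y)$ that come from $A_e$. Let $\phi_B,\psi_B$ be the parts of $\phi(y'),\psi(y')$ that come from $B_e$. Then $J(A_e)=\rho(\phi_A\psi_B-\phi_B\psi_A)$, and
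$$g(y)-g(y')=\frac{\phi_A+\rho\phi_B}{\psi_A+\rho\psi_B}-\frac{\rho\phi_A+\phi_B}{\rho\psi_A+\psi_B}=R_eJ(A_e),\qquad R_e=\frac{1-\rho^2}{\rho\,\psi(y)\psi(y')}.$$
Summation by parts gives
$$J^TL_c^+J=\sum_ig(i)J_i=\sum_e(g(y)-g(y'))J(A_e)=\sum_eR_eJ(A_e)^2.\qquad\blacksquare$$

*Proof of sufficiency in Theorem 3.1.* In each case we apply Lemma 3.2.

(a) For $c\ne0$, a Fiedler vector minimizes $\operatorname{sign}(c)\,v^TL_cv$. Since $L_c$ is positive definite on $\mathbf 1^\perp$, it maximizes the tree form $\operatorname{sign}(c)\,v^TL_c^+v$. For $c=0$ it maximizes
$$\sum_{i<j}d_{ij}(v_i-v_j)^2=\sum_e|e|\Big(|B_e|\sum_{i\in A_e}v_i^2+|A_e|\sum_{i\in B_e}v_i^2+2v(A_e)^2\Big),$$
where $|e|$ is the length of $e$. This is also a tree form.

(b) Let $\lambda>0$ be the eigenvalue of $v$. Expansion in generalized eigenvectors shows that $J^TL^+J-\lambda^{-1}J^TD^{-1}J\le0$ on $\mathbf 1^\perp$, with equality at $J=Lv=\lambda Dv$. The left side is a tree form, and $J$ has the same signs as $v$.

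(c) On $\mathbf 1^\perp$ we have $v^TWv=-a\|v\|^2+2b\sum_e|e|\,v(A_e)^2$, which is a tree form. ∎

## 4 Failure of the Laplacian rule for all other similarity functions

### 4.1 Arbitrary partitions on arbitrary topologies

**Theorem 4.1.** *Let $f$ be a similarity function that is not affine-exponential. Fix a binary topology and a set $U$ of terminal nodes that contains a cherry, with $|U|\ge3$ and $|U^c|\ge2$. Then on a nonempty open set of edge lengths, the Fiedler vector is simple, has no zero entry, and has sign partition $\{U,U^c\}$.*

The idea is to change the edge lengths continuously until a group of terminal nodes moves from one side of the partition to the other. For an affine-exponential $f$, all entries of the group pass through zero together. For any other $f$, we arrange that they pass through zero in an order determined by their depths, regardless of the topology.

This order is governed by the following function. Given $r'<r''$ and $s>0$, let
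$$\theta_s(\rho)=\frac{f(s+r')-f(s+\rho)}{f(s+r')-f(s+r'')},\qquad \rho\in[r',r''].$$
We call $t_0$ *irregular* if $f$ is not affine-exponential on any neighborhood of $t_0$. On an open interval without irregular points, $\log(-f')$ is locally affine, so $f$ is affine-exponential there. The next lemma is proven in Appendix B.

**Lemma 4.2.** *Let $t_0$ be irregular. There are $r,s,t$ arbitrarily close to $t_0/2$, with $s,t<r$, such that every neighborhood of $r$ contains points $r'<r''$ for which $\theta_s-\theta_t$ has no zero in $(r',r'')$.*

**Definition 4 (three-branch tree).** Consider a tree, not necessarily binary, with a non-terminal node $o$. Its terminal nodes are divided into five nonempty classes $A',A'',B,P,Q$. Put $A=A'\cup A''$ and $C=P\cup Q$, and call the distance from $o$ the *depth*. The tree is a *three-branch tree* if:

(i) Paths between two different sets among $A,B,C$ pass through $o$, and paths within $A$ or within $B$ do not.

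(ii) The depth is $r$ on $A\cup B$, $s$ on $P$ and $t$ on $Q$, where $s,t<r$.

(iii) The isometries of the tree that preserve every class act transitively on $P$ and on $Q$.

We denote by $\mathcal T(r',r'',\rho)$ the tree obtained by changing the terminal edges of $A',A'',B$ so that their depths become $r',r'',\rho$, respectively.

**Lemma 4.3.** *For every three-branch tree there is $\varepsilon_0>0$ with the following property. Suppose that $r-\varepsilon_0<r'<r''<r+\varepsilon_0$ and that $\theta_s>\theta_t$ on $(r',r'')$. Then for some $\rho\in(r',r'')$, the tree $\mathcal T(r',r'',\rho)$ has a simple Fiedler vector that is positive on $A\cup P$ and negative on $B\cup Q$.*

*Proof.* Subtract a constant from $f$ so that $f(2r)=0$.

**Step 1: The unperturbed tree.** Let $t_i$ be the depth of $i$, and put $w_i=f(r+t_i)$ and $\lambda_0=\sum_iw_i$. Thus $w_i=0$ on $A\cup B$ and $w_i>0$ on $C$. For $i\ne j$,
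$$W_{ij}\ge f(t_i+t_j)\ge\max(w_i,w_j).\tag{1}$$
The two ends of (1) are equal exactly when $i,j$ lie in different sets among $A,B,C$.

For a set $S$, consider the graph of all pairs that meet $S$. It is the complete graph with a clique on $S^c$ removed, so its Laplacian is at least $m-|S^c|=|S|$ on $\mathbf 1^\perp$. Integrating over the level sets $S=\{i:w_i>z\}$, $z>0$, gives
$$\sum_{i<j}\max(w_i,w_j)(v_i-v_j)^2\ge\lambda_0\|v\|^2,\qquad v\perp\mathbf 1.$$
By (1), $v^TLv\ge\lambda_0\|v\|^2$, and equality forces $v$ to be constant on each of $A,B,C$. Such vectors are spanned by
$$u=\mathbf 1_A/|A|-\mathbf 1_B/|B|\qquad\text{and}\qquad u'=\mathbf 1_C-(|C|/m)\mathbf 1.$$
We have $Lu=\lambda_0u$, whereas $u'$ has Rayleigh quotient $m\lambda_0/|C|>\lambda_0$. Hence the Fiedler vector is simple and proportional to $u$.

For small $\varepsilon_0$, it follows that $\mathcal T(r',r'',\rho)$ has a simple Fiedler vector $v$ that is continuous in $\rho\in[r',r'']$, positive on $A$ and negative on $B$. Let $\lambda$ be its eigenvalue. The isometries in (iii) map $v$ to $\pm v$ and preserve $A$, so they fix $v$. Thus $v$ is constant on $P$ and on $Q$.

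**Step 2: Two equations for the entries in $C$.** Put $p=|P|$, $q=|Q|$, $\alpha=v(A')>0$ and $\beta=v(A'')>0$. For $z\in\{s,t\}$ define
$$F(z)=\alpha\,[f(z+r')-f(z+\rho)]+\beta\,[f(z+r'')-f(z+\rho)].$$
Since $v\perp\mathbf 1$, a node $i\in C$ of depth $z$ satisfies
$$\sum_{j\in A\cup B}W_{ij}v_j=F(z)-f(z+\rho)\,v(C).$$
For such a node let $\Delta_z=\sum_{j\in A\cup B}W_{ij}$, and let $\overline W$ be the mean of $W$ on $P\times Q$. Summing the equation $Lv=\lambda v$ over $P$, and then over $Q$, gives
$$\begin{aligned}(\gamma_s+k_t)\,v(P)-k_s\,v(Q)&=pF(s),\\-k_t\,v(P)+(\gamma_t+k_s)\,v(Q)&=qF(t),\end{aligned}\tag{2}$$
where
$$\gamma_z=\Delta_z-\lambda+pf(s+\rho)+qf(t+\rho),\qquad k_s=p\big(\overline W-f(s+\rho)\big),\qquad k_t=q\big(\overline W-f(t+\rho)\big).$$
In the unperturbed tree $\gamma_z=|A\cup B|\,f(z+r)>0$, and $k_s,k_t>0$ because $\overline W\ge f(s+t)$. We decrease $\varepsilon_0$ so that these four numbers remain positive.

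**Step 3: The choice of $\rho$.** Both $F(s)$ and $F(t)$ are negative at $\rho=r'$ and positive at $\rho=r''$. Hence $pF(s)+qF(t)=0$ for some $\rho\in(r',r'')$. By the definition of $\theta_z$,
$$F(z)=(\alpha+\beta)\,[f(z+r')-f(z+r'')]\Big(\theta_z(\rho)-\frac{\beta}{\alpha+\beta}\Big).$$
Since $\theta_s(\rho)>\theta_t(\rho)$, the inequality $F(s)\le0$ would imply $F(t)<0$, contrary to the choice of $\rho$. Thus $F(s)>0$.

Adding the equations in (2) gives $\gamma_sv(P)=-\gamma_tv(Q)$. The first equation then reads
$$(\gamma_s+k_t+k_s\gamma_s/\gamma_t)\,v(P)=pF(s).$$
Therefore $v(P)>0>v(Q)$. ∎

*Proof of Theorem 4.1.* Take $r,s,t$ from Lemma 4.2. Let $\{x_1,x_2\}\subset U$ be a cherry and choose $x_3\in U^c$. Put
$$A'=\{x_1\},\quad A''=\{x_2\},\quad B=\{x_3\},\quad P=U\setminus\{x_1,x_2\},\quad Q=U^c\setminus\{x_3\}.$$
Contract all internal edges, except the one that cuts off $\{x_1,x_2\}$, to a node $o$. Give the remaining internal edge length $r/2$, and choose the terminal edges according to (ii). This is a three-branch tree, and so is the tree with $s$ and $t$ exchanged.

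Take $\varepsilon_0$ valid for both trees, and take $r'<r''$ within $\varepsilon_0$ of $r$ as in Lemma 4.2. After exchanging $s$ and $t$ if necessary, $\theta_s>\theta_t$ on $(r',r'')$. Lemma 4.3 gives the partition $\{U,U^c\}$. By stability, it persists when the contracted edges are restored with small positive lengths, and on a neighborhood of these lengths. ∎

The following corollary completes the proof of Theorem 3.1(a).

**Corollary 4.4.** *If $f$ is not affine-exponential, then every binary topology with $m\ge5$ has a nonempty open set of edge lengths on which the Laplacian rule contradicts $m-4$ of the $m-3$ internal edges.*

*Proof.* Let $U$ consist of one cherry $\{x_1,x_2\}$ and one node from every other cherry. The number of cherries is between $2$ and $\lfloor m/2\rfloor$, so $|U|\ge3$ and $|U^c|\ge2$.

Each clan of an internal edge contains a cherry, and hence meets $U$. Unless it equals $\{x_1,x_2\}$, it contains a different cherry or a node that belongs to no cherry, and hence meets $U^c$. Thus $\{U,U^c\}$ contradicts every internal edge but one. ∎

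### 4.2 Trees with bounded edge lengths

The trees above have short internal edges. The analysis in [1] assumes that the similarity of adjacent nodes lies between two constants, and its finite sample bound for the partitioning step also assumes a molecular clock. We now show that a wrong partition can occur under the first assumption, together with an arbitrarily accurate approximation of the second.

**Theorem 4.5.** *Let $f$ be a similarity function that is not affine-exponential on any half-line. For every $0<l_1<l_2$ and $\varepsilon>0$, there are binary trees with arbitrarily large $m$ such that:*

*(a) All edge lengths lie in $(l_1,l_2)$.*

*(b) The distances of the terminal nodes from some node $o$ differ by at most $\varepsilon$.*

*(c) The Fiedler vector is simple and has no zero entry, and its sign partition contradicts all but at most $8m^{l_1/l_2}$ internal edges.*

The assumption on $f$ is necessary. If $f$ is affine-exponential on $(2l_1,\infty)$, Theorem 3.1 applies to every tree that satisfies (a).

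*Proof.* There are arbitrarily large irregular points $2R$. Put $k=\lfloor R/l_2\rfloor+1$ and $K=\lceil R/l_1\rceil-1$. For large $R$, both $R/k$ and $R/K$ lie in $(l_1,l_2)$.

Join the roots of three complete binary trees to a node $o$. Two of the resulting branches, $A$ and $B$, have $2^{k-1}$ terminal nodes each and all edges of length $R/k$. The third branch $C$ has $2^{K-1}$ terminal nodes and all edges of length $R/K$. Every terminal node has depth $R$.

Divide each cherry of $A$ between $A'$ and $A''$, and each cherry of $C$ between $P$ and $Q$. Take $r,s,t$ close to $R$ from Lemma 4.2, and adjust the terminal edges to obtain a three-branch tree. As in the proof of Theorem 4.1, Lemma 4.3 yields a tree with sign partition $\{A\cup P,B\cup Q\}$. All adjustments can be made arbitrarily small, which gives (a) and (b).

Consider an internal edge of the third branch. One of its clans contains a cherry of $C$, and the other contains $A\cup B$, so the edge is contradicted. There are fewer than $2^k\le2\cdot2^{R/l_2}$ other internal edges. Since $m\ge2^{K-1}\ge2^{R/l_1}/4$, their number is at most $2(4m)^{l_1/l_2}\le8m^{l_1/l_2}$. ∎

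### 4.3 Well-separated Fiedler vectors

In the constructions so far, the misplaced entries are close to zero. One might hope to avoid them by cutting at the largest gap, as in the implementation of [1], or by applying $k$-means, as in [12]. We show that the Fiedler vector can also display two tight clusters that are wrong.

For $f\in C^4$ with $f'<0$, define
$$c(t)=-\frac{f''(t)}{f'(t)},\qquad \kappa=f^{(4)}+2cf'''+c^2f''=\Big(f'''-\frac{(f'')^2}{f'}\Big)'.$$
The function $\kappa$ vanishes wherever $f$ is affine-exponential.

**Theorem 4.6.** *Let $f\in C^4(0,\infty)$ satisfy $f'<0$, and let $\eta>0$.*

*(a) Suppose that $f$ is bounded below and not affine-exponential. Then there is a binary tree with eight terminal nodes whose Fiedler vector is simple and within $\eta$ of $(\mathbf 1_U-\mathbf 1_{U^c})/\sqrt8$, where $|U|=4$ and $U$ is not a clan.*

*(b) Suppose that $\kappa>0$ at some point. Fix a binary topology with $m\ge6$ in which every terminal node belongs to a cherry, and any unit vector $u\perp\mathbf 1$ that is constant on cherries. Then for some edge lengths the Fiedler vector is simple and within $\eta$ of $u$.*

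For the Laplacian of a weighted tree itself, the topology strongly constrains the possible Fiedler vectors [5, 10]. In part (b), the arrangement of the cherries imposes no constraint on $u$.

The proof uses two lemmas. The first is proven in Appendix B.

**Lemma 4.7.** *Under the assumptions of Theorem 4.6(a), $\kappa$ is not identically zero.*

A *star of cherries* consists of $k\ge3$ cherries, each joined by an edge to a central node.

**Lemma 4.8.** *Let $r>0$, $h\in(0,\infty)^k$ and $z\in\mathbb R^k$. Suppose that*
$$\Phi(\alpha)=\sum_Iz_I\alpha_I^2-\tfrac12\kappa(2r)(h^T\alpha)^2$$
*has a unit minimizer $\alpha^*$ on $\mathbf 1^\perp$ that is unique up to sign. Then there are stars of $k$ cherries whose Fiedler vectors are simple and converge to the vector with value $\alpha_I^*/\sqrt2$ on cherry $I$.*

*Proof.* Normalize $f(2r)=0$. Write $f_n=f^{(n)}(2r)$, $c=c(2r)$, $\kappa=\kappa(2r)$, $w=f(r)>0$ and $m=2k$.

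**Step 1: The edge lengths.** For small $y\in\mathbb R^k$ and $\varepsilon$, place the nodes $I\pm$ of cherry $I$ at depths $r+x_{I\pm}$, where
$$x_{I\pm}=y_I\pm\varepsilon\sqrt{h_I}.$$
Choose the distance $d_I$ between them so that $f(d_I)=w+f(2r+2y_I)$. Then $d_I$ is close to $r$, and all edges have length close to $r/2$.

Let $H_{ij}=f(2r+x_i+x_j)$ for all $i,j$, including $i=j$, and put $\psi=H\mathbf 1$. Then $L=G-H$, where $G$ is block diagonal with blocks
$$G_I=\begin{pmatrix}\psi_{I+}+w&-w\\-w&\psi_{I-}+w\end{pmatrix}.$$
The smaller eigenvalue of $G_I$ is
$$\mu_I=\tfrac12(\psi_{I+}+\psi_{I-})+w-\sqrt{w^2+\tfrac14(\psi_{I+}-\psi_{I-})^2}.$$
At $(y,\varepsilon)=0$ we have $\mu_I=0$, $\partial\mu_I/\partial\varepsilon=0$ and $\partial\mu_I/\partial y_J=f_1(m\delta_{IJ}+2)$. The last matrix is invertible. By the implicit function theorem, there is $y(\varepsilon)=O(\varepsilon^2)$ such that
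$$\mu_I=\varepsilon^4z_I\quad\text{for all }I.$$
The corresponding unit eigenvector $\pi_I$ is supported on cherry $I$, where it equals $(1,1)/\sqrt2+O(\varepsilon)$. The other eigenvalue of $G_I$ tends to $2w$.

**Step 2: Expansion of the quadratic form.** Write a unit vector $v\perp\mathbf 1$ as $v=\sum_I\alpha_I\pi_I+b$, with $b$ orthogonal to every $\pi_I$. All estimates below are uniform in $v$ as $\varepsilon\downarrow0$. First,
$$v^TGv=\varepsilon^4\sum_Iz_I\alpha_I^2+b^TGb,\qquad b^TGb\ge w\|b\|^2.\tag{3}$$
Put $M_n=\sum_iv_ix_i^n$. Since $M_0=0$, Taylor's formula gives
$$v^THv=f_2M_1^2+f_3M_1M_2+f_4\big(\tfrac13M_1M_3+\tfrac14M_2^2\big)+o(\varepsilon^4).\tag{4}$$
Moreover, $M_3=O(\varepsilon^3)$ and $M_2=\sqrt2\,\varepsilon^2h^T\alpha+O(\varepsilon^3)$.

To find $M_1$, we compute $\psi^Tv$ in two ways. Since $\psi=G\mathbf 1$, we have $\psi^T\pi_I=\mu_I\mathbf 1^T\pi_I=O(\varepsilon^4)$. As $\|\psi\|=O(\varepsilon)$, this gives $\psi^Tv=O(\varepsilon^4+\varepsilon\|b\|)$. On the other hand, $\sum_jx_j=O(\varepsilon^2)$, so Taylor's formula gives $\psi^Tv=m(f_1M_1+\tfrac12f_2M_2)+O(\varepsilon^3)$. Hence
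$$M_1=\tfrac c2M_2+O(\varepsilon^3+\varepsilon\|b\|).$$
Substituting into (4) yields
$$v^THv=\tfrac14\kappa M_2^2+O(\varepsilon^3\|b\|+\varepsilon^2\|b\|^2)+o(\varepsilon^4).$$
Combining this with (3) and the bound $\varepsilon^3\|b\|\le\varepsilon^5+\varepsilon\|b\|^2$, we obtain
$$v^TLv=\varepsilon^4\big(\Phi(\alpha)+o(1)\big)+(1+o(1))\,b^TGb.\tag{5}$$

**Step 3: The minimizers.** Since $\mathbf 1^T\pi_I\to\sqrt2$, there are unit vectors $v\perp\mathbf 1$ with $b=0$ and $\alpha\to\alpha^*$. The minimum of (5) is therefore at most $\varepsilon^4(\Phi(\alpha^*)+o(1))$.

For any choice of Fiedler vectors, (5) now implies $b\to0$. Every limit point of $\alpha$ is then a unit vector in $\mathbf 1^\perp$ at which $\Phi\le\Phi(\alpha^*)$, so it equals $\pm\alpha^*$. Thus all Fiedler vectors approach the claimed vector up to sign. For small $\varepsilon$, this also rules out an eigenspace of dimension two or more. ∎

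Here and in Section 5 we use the vectors
$$\chi_1=(1,1,-1,-1),\qquad\chi_2=(1,-1,1,-1),\qquad\chi_3=(1,-1,-1,1).$$
They encode the three ways of pairing four cherries. The entrywise product of any two of them is the third.

*Proof of Theorem 4.6.* (a) By Lemma 4.7, choose $r$ with $\kappa=\kappa(2r)\ne0$. Take $k=4$, $h=(1,2,4,8)$ and $z=\sum_j\zeta_j\chi_j$. In the orthonormal basis $\chi_j/2$ of $\mathbf 1^\perp$, the form $\sum_Iz_I\alpha_I^2$ has zero diagonal and off-diagonal entries $\zeta_1,\zeta_2,\zeta_3$.

We can therefore choose $\zeta$ so that $\Phi$ is diagonal in this basis. Its diagonal entries are $-\kappa(h^T\chi_j)^2/8$, which are distinct because $h^T\chi_j=-9,-5,3$. Lemma 4.8 applies with $\alpha^*=\chi_j/2$ for some $j$. Finally, resolve the central node by a sufficiently short edge that pairs the cherries differently from $\chi_j$.

(b) Choose $r$ with $\kappa(2r)>0$, and let $\alpha^*_I/\sqrt2$ be the value of $u$ on cherry $I$. Take $z=0$ and $h=2\cdot\mathbf 1+\alpha^*$. On $\mathbf 1^\perp$ we have $\Phi(\alpha)=-\tfrac12\kappa(2r)(\alpha^T\alpha^*)^2$, so Lemma 4.8 applies. Resolve the central node into the given topology with sufficiently short edges. ∎

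## 5 The normalized and centered rules

We now prove the converses in Theorem 3.1(b) and (c). Both use a star of four cherries.

*Proof.* Let $\varphi=\log f$ in case (b) and $\varphi=f$ in case (c), and suppose that $\varphi$ is not affine. Choose $r$ such that $\varphi$ is not affine on any neighborhood of $2r$. Since $\varphi$ is continuous, there are pairs $(z,u)\to(2r,0)$ with $\varphi(z+u)+\varphi(z-u)\ne2\varphi(z)$. All limits below are along these pairs.

Take $(u_1,u_2,u_3)$ equal to $(u,0,0)$ or $(0,u,u)$, whichever makes the numbers $\sigma_k=\frac12[\varphi(z+u_k)+\varphi(z-u_k)]$ satisfy $\sigma_1>\sigma_2=\sigma_3$. Put
$$y=\tfrac12\Big(z\mathbf 1+\sum_ku_k\chi_k\Big),\qquad\omega=\tfrac14\sum_k[\varphi(z+u_k)-\varphi(z-u_k)]\chi_k.$$
For $I\ne J$, exactly one index $k=k(I,J)$ satisfies $\chi_k(I)=\chi_k(J)$. Then $y_I+y_J=z+u_k\chi_k(I)$, and so
$$\varphi(y_I+y_J)=\sigma_{k(I,J)}+\omega_I+\omega_J.\tag{6}$$
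Let $N(h)$ be the $4\times4$ matrix with zero diagonal and entries $h_{k(I,J)}$. It has eigenvalue $\sum_jh_j$ on $\mathbf 1$, and eigenvalue $2h_k-\sum_jh_j$ on $\chi_k$.

Place both nodes of cherry $I$ at depth $y_I\to r$, at a distance $d_I\to r$ from each other, to be chosen below. The vectors that are constant on cherries form an invariant subspace of $W$ and $D$. On it $W$ acts as $\operatorname{diag}(f(d_I))+W'$, where $W'_{IJ}=2f(y_I+y_J)$ for $I\ne J$ and $W'_{II}=0$. Its orthogonal complement is spanned by the differences within cherries, on which $W$ acts as $-f(d_I)$.

**The centered rule.** By (6),
$$W'=N(2\sigma)+2(\omega\mathbf 1^T+\mathbf 1\omega^T)-4\operatorname{diag}(\omega).$$
Choose $d_I$ with $f(d_I)=f(r)+4\omega_I$. On vectors in $\mathbf 1^\perp$ that are constant on cherries, $W$ then has the quadratic form of $f(r)\mathrm{Id}+N(2\sigma)$. Its only maximizing direction is $\chi_1$, and the maximum tends to $f(r)-2f(2r)$. This exceeds $-f(r)$, the limit on the complement. Hence the vector of the centered rule is eventually simple and has the signs of $\chi_1$.

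**The normalized rule.** By (6), $W'=EN(h)E$, where $E=\operatorname{diag}(e^{\omega_I})$ and $h_k=2e^{\sigma_k}$. Put
$$\Psi_I=\sum_JW'_{IJ},\qquad\mu=h_1-h_2-h_3,\qquad\lambda=\frac{8f(2r)}{6f(2r)+f(r)}.$$
Since $\Psi_I\to6f(2r)$ and $\mu\to-2f(2r)$, we can choose $d_I\to r$ such that
$$\Psi_I-\lambda(\Psi_I+f(d_I))=\mu e^{2\omega_I}.$$
On vectors that are constant on cherries, $L-\lambda D$ then acts as $E(\mu\,\mathrm{Id}-N(h))E$. This matrix has exactly one negative eigenvalue, and its kernel is spanned by $E^{-1}\chi_1$. On the complement, the eigenvalues of $L-\lambda D$ tend to $2f(r)-2f(2r)>0$. By Sylvester's law of inertia, $\lambda$ is the second smallest generalized eigenvalue. Its eigenvector is simple and has the signs of $\chi_1$.

In both cases, resolve the central node by a short edge according to $\chi_2$. By stability, the rule contradicts this edge. ∎

## 6 Consequences for the Jukes–Cantor model

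Consider the Jukes–Cantor model on $\ell\ge2$ states, with distances scaled so that the similarity of [1] equals $e^{-d}$. Two nodes at distance $t$ agree at a site with probability $1/\ell+(1-1/\ell)e^{-t/(\ell-1)}$. If $\hat p_{ij}$ is the observed fraction of agreements, the plug-in estimate of the similarity is
$$\hat S_{ij}=\Gamma(\hat p_{ij}),\qquad\Gamma(x)=\Big(\max\Big\{0,\frac{\ell x-1}{\ell-1}\Big\}\Big)^{\ell-1}.$$

**Corollary 6.1.** *Consider either of the following settings.*

*(a) The sites have i.i.d. positive rates with any nondegenerate distribution. The matrix $\hat S$ is computed from $n\to\infty$ sites.*

*(b) All sites have the same rate. The matrices $\hat S$ of independent loci, each with a fixed number $n\ge2$ of sites and all generated on the same tree, are averaged. The number of loci tends to infinity.*

*Then the estimated similarities converge almost surely to $f(d_{ij})$, for a function $f$ to which Theorems 4.1, 4.5 and 4.6(a) apply. On the trees they provide, the Laplacian rule returns the stated partitions with probability tending to one. In setting (a), Theorem 4.6(b) applies as well.*

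*Proof.* By the law of large numbers and stability, it suffices to check the assumptions on $f$.

(a) If $X$ is the rate of a site, then
$$f(t)=\big(\mathbb Ee^{-Xt/(\ell-1)}\big)^{\ell-1}=\mathbb Ee^{-Yt},$$
where $Y$ is the mean of $\ell-1$ independent copies of $X$. Thus $f$ is smooth and positive, with $f'<0$. Since $Y$ is positive and nondegenerate,
$$\kappa(t)=\mathbb E\big[Y^2(Y-c(t))^2e^{-Yt}\big]>0\quad\text{for all }t>0.$$
In particular, $f$ is not affine-exponential on any interval.

(b) Let $\Pi(p)=\mathbb E\,\Gamma(\mathrm{Bin}(n,p)/n)$. Then $f(t)=g(e^{-t/(\ell-1)})$ for the polynomial $g(z)=\Pi(1/\ell+(1-1/\ell)z)$. Since $\Gamma$ is nondecreasing with $\Gamma(0)=0$ and $\Gamma(1)=1$, we have $\Pi'>0$ on $(0,1)$. Hence $f$ is smooth and positive, $f'<0$, and $g'(0)>0$.

If $f$ were affine-exponential on an interval, $g'$ would be a monomial, and hence constant because $g'(0)>0$. This would give $\Pi(p)=p$. However, $\Gamma(x)<x$ on $(0,1)$ and $n\ge2$, so $\Pi(p)<p$ on $(0,1)$. ∎

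Setting (b) involves no misspecification of the model. It is analogous to the inconsistency of partitioned likelihood and summary methods for loci of bounded length [13]. It does not conflict with the guarantees for averaged similarities in [12], which assume a clock and exact similarities for each gene.

**Remark 6.2.** Theorem 3.1 also separates the three rules in a familiar situation. Suppose that an unknown fraction of the sites is invariable, and that the weights are the uncorrected agreement probabilities. Then $f(t)=a+be^{-ct}$ with $a,b,c>0$. The Laplacian rule is consistent for this function, while the normalized and centered rules are not.

**Remark 6.3.** Our examples are worst-case, and the open sets of edge lengths may be small. Theorem 4.5 has bounded edge lengths but small misplaced entries, while Theorem 4.6 has well-separated entries but short edges. We do not determine whether both features can be obtained in one tree.

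## Appendix A: Proof of Lemma 3.2

Adding a constant to the coefficients of all terminal edges changes the form by a constant on the unit sphere. We may therefore assume that all $R_e>0$. Let $J$ be a maximizer and let $\mu>0$ be the maximum.

View $\mathcal T$ as a metric tree in which $e$ has length $R_e$. Let $g$ be linear on each edge $e=(y,y')$, with $g(y)-g(y')=R_eJ(A_e)$, where $y$ is on the side of $A_e$. Then $g$ is *balanced*, meaning that its outgoing slopes sum to zero at every non-terminal point. By summation by parts and optimality of $J$, every $J'\perp\mathbf 1$ satisfies
$$\sum_ig(i)J'_i=\sum_eR_eJ(A_e)J'(A_e)=\mu J^TJ'.$$
Hence the additive constant in $g$ can be chosen so that $g(i)=\mu J_i$ for all $i$.

Let $u$ be continuous and piecewise linear with $\sum_iu(i)=0$, and put $\mathcal E(u)=\int(u')^2$. By the Cauchy–Schwarz inequality,
$$\sum_iu(i)^2=\sum_e(u(y)-u(y'))\,u(A_e)\le\Big(\mathcal E(u)\,\mu\sum_iu(i)^2\Big)^{1/2}.$$
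Thus $\mu\mathcal E(u)\ge\sum_iu(i)^2$. If equality holds, then $u$ minimizes $\mathcal E$ given its terminal values, so $u$ is balanced.

The set $\{g\ne0\}$ has at least two components, because $J$ takes both signs. For each component $\Omega$, integration by parts gives $0<\mu\mathcal E(g\mathbf 1_\Omega)=\sum_{i\in\Omega}g(i)^2$. So $\Omega$ contains terminal nodes, and $g$ has one sign on them. For two components $\Omega\ne\Omega'$, we can therefore choose $\alpha,\beta\ne0$ such that $u=\alpha g\mathbf 1_\Omega+\beta g\mathbf 1_{\Omega'}$ sums to zero on the terminal nodes. This $u$ attains equality and is balanced.

Let $z$ be a boundary point of $\Omega$. It is not terminal, since $g(i)=0$ forces $g$ to vanish on the whole edge of $i$. Exactly one direction from $z$ enters $\Omega$, and $u$ has nonzero slope in that direction. As $u$ is balanced, $z$ is also a boundary point of $\Omega'$.

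Disjoint connected open subsets of a tree share at most one boundary point. Hence all components have the same single boundary point $z$, and each is a component of $\mathcal T\setminus\{z\}$. Since $\mathcal T\setminus\{z\}$ has at most three components, $\{i:J_i<0\}$ is a clan or the complement of one. ∎

## Appendix B: Auxiliary lemmas for Section 4

*Proof of Lemma 4.2.* For small $\varepsilon>0$, let $I=(t_0/2-\varepsilon,t_0/2)$ and $I'=(t_0/2,t_0/2+\varepsilon)$. We claim that there are $s,t\in I$ and $r\in I'$ such that $f(s+\cdot)$ is not an affine function of $f(t+\cdot)$ on any neighborhood of $r$.

Suppose not. Fix $t\in I$ and put $g=f(t+\cdot)$. Since $g$ is strictly monotone, the coefficients of a local affine relation are unique, and hence constant on $I'$. Therefore
$$f(s+r)=a(s)+b(s)g(r),\qquad s\in I,\ r\in I',\tag{7}$$
with $b>0$. This is a classical functional equation [2], and we include the short argument.

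Averaging (7) over two disjoint compact intervals in $I'$ expresses $a(s)$ and $b(s)$ as fixed linear combinations of moving averages of $f$. If $f\in C^n(I+I')$, these averages are of class $C^{n+1}$, and then so is $f$ by (7). Hence $f$ is smooth on $I+I'$, and $f'(s+r)=b(s)g'(r)$. We have $g'(r)\ne0$, because $f$ is not constant on $I+r$. Taking logarithms and the mixed derivative in $s$ and $r$ gives $(\log(-f'))''=0$ on $I+I'$. This contradicts the irregularity of $t_0$ and proves the claim.

Now take any small closed interval around $r$, and form $\theta_s,\theta_t$ with respect to its endpoints. They agree at the endpoints, and by the claim they are not identical. Let $(r',r'')$ be a component of $\{\theta_s\ne\theta_t\}$. The two functions agree at $r'$ and at $r''$, so renormalizing them on $[r',r'']$ applies the same increasing affine map to both. Their difference therefore has no zero in $(r',r'')$. ∎

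*Proof of Lemma 4.7.* Put $\varphi=\log(-f')$, so that $\kappa=(f'\varphi'')'$. If $\kappa\equiv0$, then $\varphi''=Ke^{-\varphi}$ for a constant $K$. We have $K\ne0$ because $f$ is not affine-exponential.

Thus $\varphi$ is convex or concave, and so it is eventually monotone. Since $f$ is bounded below, $e^\varphi$ is integrable at infinity. Hence $u=e^{\varphi/2}\to0$.

The quantity $C=(\varphi')^2+2Ke^{-\varphi}$ is constant, so $4(u')^2=Cu^2-2K\to-2K$. This is impossible for $K>0$. For $K<0$ it shows that $|u'|$ has a positive limit, which contradicts $u\to0$. ∎
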